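# Policy Improvement at a Universal Linear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a monotone policy improvement algorithm whose convergence rate is an absolute constant. After $k$ stages, its regret against any policy is at most $2(1+\chi^2)^{1/3}(5/6)^k$, where $\chi^2$ is the divergence between the trajectories of that policy and of the initial one. A stage is a constant number of rounds of parallel policy evaluations. The bound does not depend on the horizon, the discount factor, or the numbers of states and actions. We implement the algorithm by nested roll-outs and prove a matching lower bound for all simulation-based methods. This determines the cost of policy improvement, up to a constant factor in the exponent, jointly in the divergence and the accuracy.

## 1 Introduction

In a large Markov decision problem (MDP), roll-outs can improve a stochastic policy once at a cost that does not depend on the number of states. Repeating the improvement is harder, because every action of the new policy needs roll-outs of the old one. Abbasi-Yadkori, Bartlett and Wright (2016) met this obstacle with their Linearized Policy Improvement (LPI) algorithm: the cost of iterating it with roll-outs is exponential in the number of iterations. We ask how few nested evaluations suffice, and whether the nesting can be avoided.

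We consider finite MDPs in which an episode ends at a terminal state with a reward $r\in[0,1]$. From every state and under every policy, the expected number of remaining steps is at most $H$. This covers finite-horizon problems. It also covers discounted problems with rewards in $[0,1-\gamma]$: stop with probability $1-\gamma$ at each step and pay the current reward divided by $1-\gamma$.

Let $\nu$ be the initial stationary policy. For any policy $\pi$, possibly history-dependent, let $V_\pi$ be its value and let
$$D_t=\prod_{i<t}\frac{\pi(a_i\mid x_0,a_0,\dots,x_i)}{\nu(a_i\mid x_i)}.$$
Let $B_\pi(x)=\mathbf E^\pi_x D_\infty$. This is one plus the $\chi^2$ divergence between the trajectory laws of $\pi$ and $\nu$ from $x$.

With deterministic transitions, the best of $\mathrm{poly}(B/\epsilon)$ roll-outs of $\nu$ is within $\epsilon$ of every policy with $B_\pi\le B$. Such coverage conditions are standard in the analysis of best-of-$N$ sampling (Huang et al., 2025, Sriraman and Block, 2026). With stochastic transitions a good roll-out may only have been lucky, and it cannot be replayed. General planners then have costs exponential in the horizon (Kearns et al., 2002, Grill et al., 2019, Beck et al., 2023). The known linear rates for policy iteration and mirror descent deteriorate with the horizon (Xiao, 2022, Johnson et al., 2023).

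Define
$$\Lambda=\log(B/\epsilon),\qquad n^*(B,\epsilon)=\frac{\Lambda}{\log\big(2\Lambda/\log(1/\epsilon)\big)}. \tag{1}$$
Our contributions are the following.

1. We construct policies with $V_\nu\le V_{\pi_1}\le V_{\pi_2}\le\cdots$ such that, for all $\pi$ and $x$,
$$V_{\pi_k}(x)\ \ge\ V_\pi(x)-2B_\pi(x)^{1/3}(5/6)^k. \tag{2}$$
Computing $\pi_k$ takes $O(k)$ rounds of evaluations and needs no knowledge of $H$, $B$ or $\epsilon$.
2. With one parameter tuned, $O(n^*)$ rounds suffice to come within $\epsilon$ of every policy with $B_\pi\le B$.
3. For large $H$, the minimax number of simulator calls for this task is $H^{\Theta(n^*)}$. For fixed $B$ this is $H^{\Theta(\log(1/\epsilon))}$.

The main point is that the costs of coverage and accuracy add: the depth is at most of order $\log B+\log(1/\epsilon)$, not their product.

The closest work is that of Goldberg and Chen (2018), who reach error $O(1/k)$ in optimal stopping with $k$ nested expectations, whatever the horizon. Like them, and like the dual methods of Rogers (2002) and Haugh and Kogan (2004), we repeatedly lower an upper bound. Our inner step uses the exponential transformation of Todorov (2006). Arriojas et al. (2023) give a different iterative correction of that transformation for stochastic dynamics. Our lower bound uses a simulation argument of Maurer et al. (2007).

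### 1.1 Notation

We write $Pf(x,a)=\sum_{x'}P(x'|x,a)f(x')$ and $Lf(x)=\max_aPf(x,a)$. Value estimates, including $Lf$, equal $r$ at terminal states. At a given state, $\mathbf E_p$ averages over $a\sim p$, and $\mathrm{KL}(p)$ is the relative entropy of $p$ with respect to $\nu(\cdot|x)$. We often use the variational formula
$$\log\mathbf E_\nu e^f=\max_p\{\mathbf E_pf-\mathrm{KL}(p)\}.$$
Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

## 2 Algorithm

Call $Y$ *attainable* if $Y\le LY$. This is one half of the consistency condition of Abbasi-Yadkori et al. (2016). Call $S$ *$\tau$-excessive* at a nonterminal state if
$$\mathbf E_pPS-S\le\tau\,\mathrm{KL}(p)\quad\text{for all }p. \tag{3}$$
Equivalently, $\mathbf E_\nu e^{(PS-S)/\tau}\le1$. We call $\tau$ the temperature.

The algorithm keeps one policy and several *certificates*. Each certificate bounds from above the value of all policies within a certain likelihood ratio of $\nu$. It has to be excessive only at states where the current policy has not yet overtaken it. This exemption lets us cool every certificate by a constant factor in each stage.

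Fix $q\in(0,1/2]$. Figure 1 refines one certificate $S$. Outside the set $F$ defined there, let
$$\Delta=\frac{PS-S}{\tau},\qquad h=(\Delta-2)_++16\big(1-\mathbf E_\nu e^{\Delta/2}\big),\qquad \alpha=\frac{\tau h}{b}. \tag{4}$$
We treat $\alpha(x,a)$ as the probability of a forced stop after the transition. For the current function $W$, define
$$Q=(1-\alpha)PW+\alpha Pg,\quad GW=\sigma\log\mathbf E_\nu e^{Q/\sigma},\quad \mu\propto\nu e^{Q/\sigma},\quad c=\frac{W-GW}{\sigma}. \tag{5}$$

Now consider the following roll-out. In the set $Z$ it stops. Elsewhere it *quits* with probability $1-e^{-c}$. If it does not quit, it takes an action from $\mu$, moves, and stops with probability $\alpha$.

Let $s$ be the probability that the roll-out never quits, and let $R$ be the expected value of $Y$ at its last state. Thus $s=1$ and $R=Y$ on $Z$, while off $Z$,
$$\begin{aligned}s&=e^{-c}\,\mathbf E_\mu[\alpha+(1-\alpha)Ps],\\ R&=(1-e^{-c})Y+e^{-c}\,\mathbf E_\mu[\alpha PY+(1-\alpha)PR].\end{aligned} \tag{6}$$
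These are policy evaluation problems on the original state space. A *round* consists of one-step look-aheads and a batch of such evaluations, none of which depends on another.

```
Input: attainable V, certificate S, scale u
τ = qu/32;  σ = τ/2;  b = 10^5 u;  K = 2b/σ
Y = LV;  F = {S ≤ Y};  g = min(S, Y);  α from (4)
W = S on F, and S + b elsewhere
while K > 8/q do                  (F, g and α stay fixed)
    Z = {W ≤ Y + Kσ/2}
    Obtain μ, c from (5) and evaluate s, R in (6)
    W ← W + σ log(1/K + (1 − 1/K)s)
    Y ← max(Y, R)
    K ← K − (log K)/2
end while
F' = F ∪ {W > S + u/8}
S̃ = (255/256) min(W, S + u/8) + S/256
S⁺ = S on F', and S̃ + 16u elsewhere
Return (S⁺, Y)
```
Figure 1: The procedure REFINE.

```
Input: policy π_0 = ν, parameter q
for k = 0, 1, 2, ... do
    Evaluate V_k = V_{π_k}
    Create S_{k+1}, equal to 1 at nonterminal states
    for j = 1, ..., k+1 in parallel do
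        (S_j, Y_j) ← REFINE(V_k, S_j, (3/4)^(k−j))
    end for
    Let π_{k+1} be greedy with respect to max_j Y_j
end for
```
Figure 2: The Certified Policy Improvement algorithm.

### 2.1 Analysis

We begin with a standard fact.

**Lemma 1.** *If $Y$ is attainable, its greedy policy has value at least $Y$. Values of stationary policies are attainable, and attainability is preserved by $L$ and by maxima.*

*Proof.* Under the greedy policy, $Y(x_t)$ is a bounded submartingale that ends at $r$. The other claims follow from the Bellman equation and the monotonicity of $L$. ∎

The next lemma shows that the penalty $h$ is large enough to pay for halving the temperature. It also shows that doubling the temperature recovers a fixed fraction of $h$.

**Lemma 2.** *If $\mathbf E_\nu e^\Delta\le1$, then $h\ge0$,*
$$\mathbf E_\nu e^{2(\Delta-h)}\le1,\qquad\text{and}\qquad \mathbf E_p[\Delta+h/9]\le2\,\mathrm{KL}(p)\ \text{ for all }p. \tag{7}$$

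*Proof.* Let $y=e^{\Delta/2}$ and $\bar h=1-\mathbf E_\nu y$. Since $\mathbf E_\nu y^2\le1$, we have $0\le\mathbf E_\nu(y-1)^2\le2\bar h$.

The identity $y^4=1+4(y-1)+(y-1)^2(y^2+2y+3)$ gives
$$e^{2\min(\Delta,2)}=\min(y,e)^4\le1+4(y-1)+16(y-1)^2.$$
The expectation of the right side is at most $1+32\bar h\le e^{32\bar h}$. This proves the first inequality.

Put $J=2\,\mathrm{KL}(p)-\mathbf E_p\Delta$. The variational formula applied to $\Delta/2$ gives $2\bar h\le J$. We also have $e^{(\Delta+(\Delta-2)_+)/2}\le(1+e^\Delta)/2$, so the same formula gives $\mathbf E_p(\Delta-2)_+\le J$. Hence $\mathbf E_ph\le9J$. ∎

In Lemmas 3 and 4, we assume that $V$ is attainable and that
$$S\le V+32u,\qquad S\text{ is }\tau\text{-excessive wherever }S>V. \tag{8}$$
The set $F$ contains the terminal states. Off $F$ we have $S>LV\ge V$, so Lemma 2 applies. There we also have $PS\le LV+32u<S+32u$. Hence $\tau h\le33u$ and $\alpha\in[0,1]$.

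**Lemma 3.** *Throughout the loop in Figure 1:*

1. *$Y$ is attainable and $Y\ge LV$;*
2. *$W\ge g$, with $W=S$ on $F$;*
3. *$GW\le W$ off $F$;*
4. *$W\le Y+K\sigma$.*

*The loop ends after $O(1/(q\log(1/q)))$ iterations, with $W\le Y+u/8$.*

*Proof.* Initially (1), (2) and (4) are immediate. Off $F$,
$$Q\le PS+b-\alpha b=S+b+\tau(\Delta-h),$$
so (3) follows from the first inequality in (7).

Consider one iteration, and note that $K\ge16$. Write $w=1/K+(1-1/K)s\in[1/K,1]$, $W'=W+\sigma\log w$ and $Y'=\max(Y,R)$.

*Claim 1.* Off $Z$, equation (6) expresses $R$ as a convex combination of two quantities, each at most $LY'$. On $Z$ we have $R=Y$. So $Y'\le LY'$.

*Claim 2.* On $Z$, which contains $F$, we have $W'=W$. Off $Z$, we have $W'\ge Y+\sigma(K/2-\log K)\ge g$.

*Claim 3.* On $Z\setminus F$, monotonicity gives $GW'\le GW\le W=W'$. Off $Z$, Jensen's inequality and (6) give
$$\begin{aligned}e^{(GW'-GW)/\sigma}&=\mathbf E_\mu e^{(1-\alpha)P\log w}\le\mathbf E_\mu[\alpha+(1-\alpha)Pw]\\&=1/K+(1-1/K)e^cs\le e^cw.\end{aligned}$$
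Since $GW=W-\sigma c$, this says that $GW'\le W'$.

*Claim 4.* Off $Z$, we have
$$W-\sigma c=GW\le\mathbf E_\mu Q\le\mathbf E_\mu[\alpha PY+(1-\alpha)PW].$$
Using (6) and $ce^{-c}\le1-e^{-c}$, we get
$$W-R\le(1-e^{-c})(K+1)\sigma+e^{-c}\,\mathbf E_\mu[(1-\alpha)P(W-R)].$$
On $Z$ we have $W-R\le K\sigma/2$. Unrolling along the roll-out, which ends almost surely, gives
$$(W-R)/\sigma\le(K+1)(1-s)+Ks/2.$$
Because $\log(1+t)-t/2\le0.2$ for $t\ge0$,
$$\frac{W'-Y'}{\sigma}\le K+1-\frac{Ks}2+\log\frac{1+Ks}{K}\le K-\log K+1.2\le K-\frac{\log K}2-0.1. \tag{9}$$

Finally, $K$ starts at $O(1/q)$ and falls by at least $\frac12\log(8/q)$ in each iteration. At the end, $K\sigma\le u/8$. ∎

The function $W$ is excessive only for the problem with forced stops. Mixing in a little of the old certificate removes this defect.

**Lemma 4.** *The function $\tilde S$ is $(3\tau/4)$-excessive off $F'$. Moreover,*
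$$\tilde S\le Y+u/4\ \text{ everywhere},\qquad \tilde S\ge LV\ \text{ off }F',\qquad S\le\min(\tilde S,Y)\ \text{ on }F'.$$

*Proof.* Let $\bar W=\min(W,S+u/8)$. Then $0\le\bar W-g\le33u$ everywhere. Off $F'$ we have $G\bar W\le GW\le W=\bar W$. So, for every $p$,
$$\mathbf E_pP\bar W-\bar W\le\sigma\,\mathrm{KL}(p)+33u\,\mathbf E_p\alpha\le\frac\tau2\mathrm{KL}(p)+\frac{\tau\,\mathbf E_ph}{9\cdot256}.$$
By the second inequality in (7),
$$\mathbf E_pPS-S\le2\tau\,\mathrm{KL}(p)-\frac{\tau\,\mathbf E_ph}9.$$
Adding these with weights $255/256$ and $1/256$ proves excessiveness.

The first bound follows from $\bar W\le Y+u/8$ and $S\le Y+32u$. The second holds because $\tilde S\ge g$, and $g=LV$ off $F$. For the third, we have $\tilde S=S\le Y$ on $F$. On $F'\setminus F$ we have $\bar W>S$ and $S<W-u/8\le Y$. ∎

We can now prove the main result.

**Theorem 5.** *The policies in Figure 2 satisfy $V_{\pi_{k+1}}\ge LV_{\pi_k}\ge V_{\pi_k}$. For every policy $\pi$, state $x$ and $C\ge1$,*
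$$V_{\pi_k}(x)\ \ge\ V_\pi(x)-\mathbf P^\pi_x\Big(\max_tD_t>C\Big)-C^q(3/4)^k.$$
*Each stage takes $O(1/(q\log(1/q)))$ rounds.*

*Proof.* Define
$$U_C(x)=\sup_\pi\mathbf E^\pi_x\big[r\,\mathbf 1\{\max\nolimits_tD_t\le C\}\big],$$
which is zero for $C<1$. Let $M=16^{1/q}$ and $C_j=(4/3)^{j/q}$. We prove by induction that, when REFINE is called in stage $k$:

- **(A)** $U_C\le V_k+C^q(3/4)^k$ for all $C\ge0$.
- **(B)** For $1\le j\le k+1$, we have $S_j\ge U_{MC_j}$, and (8) holds for $S_j$ and $V_k$ with $u=(3/4)^{k-j}$.

Statement (A) implies the displayed bound, and it is trivial for $k=0$. A newly created certificate has $u=4/3$ and satisfies (B).

Assume (A) and (B) in stage $k$. Lemmas 1 and 3 give $V_{k+1}\ge Y_j\ge LV_k\ge V_k$ and the bound on the number of rounds. Fix $j$, and note that $u=C_j^q(3/4)^k$.

*The new certificate.* Off $F'$, Lemma 4 and (A) give $S^+\ge V_k+16u\ge U_{MC_j}$. On $F'$ we have $S^+=S\ge U_{MC_j}$. Everywhere,
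$$S^+\le Y+17u\le V_{k+1}+32(3u/4).$$
Also $S^+\le\tilde S+16u$, with equality off $F'$. So $S^+$ is $(3\tau/4)$-excessive off $F'$. On $F'$ we have $S^+\le V_{k+1}$, and excessiveness is not required. This proves (B) for stage $k+1$.

*The new error.* We claim that
$$U_{C_j}\le\tilde S+u/4. \tag{10}$$
Fix $\pi$ and $x_0$, and let $\Gamma=r\,\mathbf 1\{\max_tD_t\le C_j\}$. Call $a_t$ an *exit* if $D_{t+1}\notin[1/M,M]$. Let $T$ be the first time at which $x_T\in F'$ or $a_T$ is an exit. Then $D_T\in[1/M,M]$.

If $x_T\in F'$, the conditional expectation of $\Gamma$ given the history up to $x_T$ is at most
$$U_{MC_j}(x_T)\le S(x_T)\le\tilde S(x_T).$$
Otherwise $a_T$ is an exit. Conditioning on $a_T$ as well, (A) bounds the expectation of $\Gamma$ by
$$PU_{C_j/D_{T+1}}(x_T,a_T)\le LV_k(x_T)+uD_{T+1}^{-q}\le\tilde S(x_T)+uD_{T+1}^{-q}.$$

If $D>M$, then $D^{-q}\le1/16$. If $D<1/M$, then $D^{-q}\le1/(16D)$, because $q\le1/2$. Since $1/D_t$ is a nonnegative supermartingale under $\pi$,
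$$\mathbf E^\pi\Gamma\le\mathbf E^\pi\tilde S(x_T)+u/8.$$

It remains to bound $\mathbf E^\pi\tilde S(x_T)$. At a time $t\le T$ with $x_t\notin F'$, let $e_t$ be the conditional probability of an exit. Let $p_t$ be the law of $a_t$ given that it is not an exit. By Lemma 4, the conditional expected increment of $\tilde S(x_{t\wedge T})$ is at most $\tau$ times
$$(1-e_t)\mathrm{KL}(p_t)=\mathbf E_t\Big[\log\frac{D_{t+1}}{D_t};\ \text{no exit}\Big]+(1-e_t)\log\frac1{1-e_t}.$$
The last term is at most $e_t$. There is at most one exit up to time $T$, so the expected sum of the $e_t$ is at most one. The first terms telescope. Summing up to a finite time and passing to the limit gives
$$\mathbf E^\pi\tilde S(x_T)-\tilde S(x_0)\le\tau(\log M+1)=\frac{u(\log16+q)}{32}\le\frac u8.$$
This proves (10). With Lemma 4, it gives $U_{C_j}\le V_{k+1}+u/2$.

For $C_{j-1}\le C\le C_j$, we conclude that
$$U_C-V_{k+1}\le\frac u2\le\frac{9u}{16}\le C^q(3/4)^{k+1}. \tag{11}$$
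For $C<1$ or $C\ge C_{k+1}$, statement (A) for stage $k+1$ is trivial. ∎

### 2.2 Choosing $q$

A smaller $q$ weakens the dependence on $C$ but makes each stage longer.

**Corollary 6.** *With $q=1/2$, each stage takes $O(1)$ rounds and (2) holds. Given $B\ge2$ and $\epsilon\le1/2$, take $q=\log(1/\epsilon)/(2\Lambda)$. Then after $O(n^*)$ rounds, $V_{\pi_k}(x)\ge V_\pi(x)-\epsilon/2$ whenever $B_\pi(x)\le B$.*

*Proof.* We may assume that $B_\pi$ is finite. Then $D_t$ is a submartingale under $\pi$, so Doob's inequality gives $\mathbf P^\pi(\max_tD_t>C)\le B_\pi/C$.

For the first claim, take $C=(B_\pi(4/3)^k)^{2/3}$ and use $(3/4)^{2/3}<5/6$.

For the second, take $C=4B/\epsilon$, so that $C^q\le2\epsilon^{-1/2}$. After $k=O(\log(1/\epsilon))$ stages, both error terms in Theorem 5 are at most $\epsilon/4$. The number of rounds is $O(k/(q\log(1/q)))=O(n^*)$. ∎

### 2.3 Comparison with Earlier Rates

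LPI and Conservative Policy Iteration (Kakade and Langford, 2002) guarantee a one-step gain determined by the advantages of the current policy. This gain can be tiny even when a much better policy is nearby.

With values in $[0,1]$, natural policy gradient has error $O(1/((1-\gamma)k))$ (Agarwal et al., 2021). Increasing step sizes give a linear rate that depends on $\gamma$ and on a distribution mismatch coefficient (Xiao, 2022). Adaptive steps give the rate $\gamma^k$, which is optimal for policy mirror descent (Johnson et al., 2023).

Our algorithm retains the rate $\gamma^k$ per stage, because $V_{k+1}\ge LV_k$. It adds the bound (2), which is uniform in $\gamma$. The divergence appears only in the prefactor of (2), so even a divergence polynomial in $H$ costs only $O(\log H)$ extra rounds.

## 3 The Cost of Roll-outs

A *planner* knows $\nu$ and chooses actions online during an episode. It may call a simulator, which returns a draw from $P(\cdot|x,a)$ or the reward of a terminal state. The planner is *$(B,\epsilon)$-competitive* if, in every MDP, its expected reward from the initial state $x_0$ is at least $V_\pi(x_0)-\epsilon$ for all $\pi$ with $B_\pi(x_0)\le B$. Its cost is the worst-case expected number of calls per episode.

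### 3.1 Upper Bound

**Theorem 7.** *For $A$ actions, $B\ge2$ and $\epsilon\le1/2$, there is a $(B,\epsilon)$-competitive planner of cost $(HA\Lambda/\epsilon)^{O(n^*)}$.*

*Proof.* Take $q$ and $k$ from the second part of Corollary 6, and let $n=O(n^*)$ be the number of rounds. Start from $V_0=0$ at nonterminal states and set $V_{k+1}=\max_jY_j$. The proof of (A) and (B) is unchanged.

*Evaluation errors.* Suppose that every one-step expectation, and every value of $s$ and $R$ off $Z$, is computed with error at most
$$\eta=c_1q(3/4)^k/(Hn),$$
where $c_1$ is a small absolute constant. Each error is measured against the exact expectation defined by the previously *computed* functions. Make four adjustments:

- Initialize $Y$ as the maximum of $V$ and the estimate of $LV$.
- Subtract from the estimated $\Delta(x,\cdot)$ the least nonnegative constant that ensures $\mathbf E_\nu e^\Delta\le1$.
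- Replace $c$ by its positive part.
- Keep $s$ and $\alpha$ in $[0,1]$.

We claim that attainability, excessiveness and $GW\le W$ then hold with additive defect $O(n\eta)$. The other assertions of Lemmas 3 and 4, and of (A) and (B), hold as stated. We check each step.

- If $S$ has defect $\xi$, Lemma 2 holds exactly for the adjusted $\Delta$, and $|\tau\Delta-(PS-S)|\le\xi+2\eta$. Both uses of (7) therefore have defect at most $\xi+2\eta$. We still have $\tau h\le33u$, so $\alpha$ needs no clipping.
- In the loop, $GW$ has error at most $\eta$, and $\sigma\log w$ has error at most $K\sigma\eta=O(\eta)$. So each iteration adds $O(\eta)$ to the defects in Claims 1 and 3.
- The unrolled bound in Claim 4 increases by $O(H\eta)$. The margin $0.1\sigma$ in (9) absorbs this.
- Lemma 4 takes a convex combination of two defects, so it does not amplify them.
- The bound (10) increases by $O(Hn\eta)$. The margin $u/16$ in (11) absorbs this.

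Thus (A) still holds. Acting greedily on the estimates of $PV_k$ gives value at least $V_k-O(Hn\eta)\ge V_k-\epsilon/4$.

*Computing on demand.* The computed functions form $O(n)$ layers of tables, each defined from earlier layers. Give each table entry its own random seed. Compute the entry when it is first requested, and store it.

When the earlier layers are $\eta$-accurate, the sampled quantities are bounded by an absolute constant. So $O(\eta^{-2}\log(1/\zeta))$ transitions or roll-outs give error at most $\eta$ with probability $1-\zeta$. Roll-outs have expected length at most $H$. An entry therefore makes, in expectation, at most
$$J=\mathrm{poly}(HA\Lambda/\epsilon)\log(1/\zeta)$$
direct requests and calls. Whether an entry is ever requested does not depend on its own seed. Hence the expected total per episode is $J^{O(n)}$.

For the analysis, define ideal tables at all states, layer by layer and with the same seeds. Replace any estimate whose error exceeds $\eta$ by its exact value. The ideal tables satisfy the preceding error analysis. The actual run agrees with the ideal one unless it requests a replaced entry, which has probability at most $\zeta J^{O(n)}$. A choice with $\log(1/\zeta)=\mathrm{poly}(HA\Lambda/\epsilon)$ makes this at most $\epsilon/4$. ∎

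### 3.2 Lower Bound

We construct a family of MDPs with two actions $\pm1$ and uniform $\nu$. They share the same tree of states and the same transitions. Only the terminal rewards differ.

Fix $p\le1/16$ and an integer $m$ with $d=\lfloor p\sqrt m\rfloor\ge8$. Let $X$ be the endpoint of a simple random walk of length $m$, and let $z$ be the largest integer with $\mathbf P(X\ge z)\ge p$.

A *block* has type $\mathsf A$ (the agent steers) or $\mathsf N$ (nature steers). A block of level $0$ is a terminal state, with reward $1$ for type $\mathsf A$ and $0$ for type $\mathsf N$. A block of level $j\ge1$ has two parts.

1. For $m$ steps, the agent chooses $a$, nature draws a fair sign $\omega$, and both are appended to the state. Each node $v$ has an independent hidden fair sign $\xi_v$. A hidden position, starting at zero, moves by $\xi_va$ in type $\mathsf A$ and by $\xi_v\omega$ in type $\mathsf N$.
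2. At the resulting node $v$, with position $X_v$, the action is ignored and nature draws $i$ uniformly from $\{1,\dots,d\}$. The *child* $(v,i)$ is a block of level $j-1$ with fresh hidden variables. It has type $\mathsf A$ exactly when $X_v+\rho_v(i)>z$, where $\rho_v$ is an independent hidden uniform permutation of $\{1,\dots,d\}$.

Fix the hidden variables. In type $\mathsf A$, a policy can make the position follow the random walk conditioned on $X\ge z$. It then always reaches a child of type $\mathsf A$, with likelihood ratio at most $1/p$. At level $j$ this gives value $1$ with $D_\infty\le p^{-j}$.

In type $\mathsf N$, the position is a simple random walk under every policy. Each atom of $X$ has mass at most $1/\sqrt m$. So the child has type $\mathsf A$ with probability at most $p+d/\sqrt m\le2p$. At level $j$, every policy therefore has value at most $1-(1-2p)^j$.

**Lemma 8.** *Let $\kappa=4d^{-1/3}$. Consider any algorithm that adaptively queries terminal rewards of a random block of level $j$. The total variation distance between its transcripts under the two types is at most $\kappa^j$ times its expected number of queries under either type.*

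*Proof.* The case $j=0$ is immediate. By conditioning on the algorithm's seed, we may prove each bound for deterministic algorithms that do not repeat queries.

*One level.* Suppose first that the algorithm queries the types of children directly. Couple the two types as follows. When a node $v$ first lies on a queried path, which leaves it by $(a,\omega)$, draw a fair sign $\xi$. Set $\xi_v=\xi a$ in type $\mathsf A$ and $\xi_v=\xi\omega$ in type $\mathsf N$. Use the same permutations in both types, and reveal their entries as needed.

The increments agree along the first edge used out of each node, and each query after the first adds at most one other edge. So at the $t$th query the two positions differ by at most $2(t-1)$. The permutation entry is uniform over at least $d-t+1$ values.

Let $\ell=\lfloor d^{1/3}\rfloor$. The first $\ell$ answers disagree with probability at most $2\ell^2/d$. If the algorithm makes $N\ge1$ queries, the distance is therefore at most
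$$2\ell^2/d+\mathbf P(N>\ell)\le\kappa\,\mathbf EN,$$
under either type.

*Composition.* We simulate each child while rarely asking for its type. For a sequence $y$ of queries and answers inside a child, let $P_{\mathsf A}(y)$ and $P_{\mathsf N}(y)$ be the probabilities of those answers. Let $P_0(y)$ be their minimum. For any next query, $\sum_oP_0(y,o)\le P_0(y)$, where $o$ ranges over the answers.

While the child is unopened, answer $o$ with probability $P_0(y,o)/P_0(y)$. With the remaining probability, *open* it by asking for its type $\mathsf t$. At that query and all later ones, answer with probability proportional to $P_{\mathsf t}(y,o)-P_0(y,o)$.

By induction on its length, $y$ occurs unopened with probability $P_0(y)$ and opened with probability $P_{\mathsf t}(y)-P_0(y)$. So the simulation is exact. For any querying strategy, the probability of opening equals the total variation distance for that child.

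Condition on the types of all children and on the randomness of the other simulations. The induction hypothesis bounds the probability of opening a child by $\kappa^{j-1}$ times the expected number of queries inside it. Summing over children and applying the one-level bound completes the proof. ∎

**Theorem 9.** *Let $B\ge2$, $\epsilon\le10^{-6}$ and $H\ge(\Lambda/\epsilon)^{100}$. Every $(B,\epsilon)$-competitive planner has cost $H^{\Omega(n^*)}$, even with two actions and known transitions. Hence the minimax cost with two actions is $H^{\Theta(n^*)}$.*

*Proof.* Set
$$p=\frac{\log(1/\epsilon)}{16\Lambda},\qquad j=\Big\lfloor\frac{\Lambda}{4\log(1/p)}\Big\rfloor,\qquad m=\Big\lfloor\frac{H-1}{j}\Big\rfloor-1.$$
The assumptions give $j\ge1$, $j=\Theta(n^*)$ and $d\ge H^{0.47}$. In particular $\kappa\le H^{-1/8}$.

From $x_0$, enter a block of level $j$ with probability $\sqrt\epsilon$, and otherwise terminate with reward zero. Every episode has at most $H$ steps.

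In type $\mathsf A$, the steering policy has value $\sqrt\epsilon$ and
$$B_\pi\le1+\sqrt\epsilon\,p^{-j}\le1+(B\epsilon)^{1/4}\le B.$$
So the planner earns at least $\sqrt\epsilon-\epsilon$.

In type $\mathsf N$, we have $(1-2p)^j\ge e^{-4pj}\ge\epsilon^{1/4}\ge2\sqrt\epsilon$. So the planner earns at most $\sqrt\epsilon-2\epsilon$.

Running one episode and querying its reward therefore distinguishes the types with advantage $\epsilon$. If the planner has cost $N$, Lemma 8 gives $N+1\ge\epsilon H^{j/8}$, and so $N\ge H^{j/10}$. Theorem 7 gives the matching upper bound. ∎

## 4 Conclusions

Against policies of finite $\chi^2$ divergence, monotone policy improvement is possible at a linear rate that is the same for all MDPs. The resulting nesting depth is optimal up to a constant factor among schemes whose rounds can each be simulated with overhead polynomial in $H$. Theorem 9 also shows that the exponential cost of nesting, observed for LPI, cannot be removed by a different algorithm.

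The constants are far too large for practical use, and exact monotonicity is proved only for exact evaluation. With $q=1/2$, the $O(k)$ rounds contain $O(k^2)$ evaluations in total. We do not know whether $O(k)$ evaluations suffice.
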